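# Quantitative Relationships Between Deterministic and Nondeterministic Decision Trees for Decision Tables from Closed Classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider closed classes of decision tables with many-valued decisions and the 18 functions that relate the complexity of a table and the minimum complexities of its deterministic and nondeterministic decision trees. Ostonov and Moshkov proved that these functions have one of seven joint types of rough behavior, and posed the problem of describing the functions themselves. We find all possible 18-tuples of functions for arbitrary complexity measures. For limited measures that vanish on the empty word, we estimate all upper-bound functions through two of them, with at most a cubic gap. For the depth, we prove that the worst-case deterministic depth of tables with nondeterministic depth at most $n$ is either infinite for all $n\ge2$ or equal to $rn+O(1)$, where the nonnegative integer $r$ is a combinatorial rank of the class. Every $r$ occurs, and the term $O(1)$ need not be eventually constant.

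## 1 Introduction

This paper is about three parameters of a decision table $T$ under a complexity measure $\psi$: the complexity $\psi^i(T)$ of the table, and the minimum complexities $\psi^d(T)$ and $\psi^a(T)$ of its deterministic and nondeterministic decision trees. A deterministic tree finds a decision for a row by querying attributes one after another. A nondeterministic tree is a system of true decision rules covering all rows.

A *t-pair* consists of a closed class of tables and a complexity measure. For each ordered pair of parameters, one function gives the best upper bound on the first parameter in terms of the second, and another gives the best lower bound. Thus a t-pair defines 18 functions.

Ostonov and Moshkov [8], extending Moshkov's work on information systems [5], assigned to each function one of five types. The type records whether the domain is finite, whether the function is bounded, and how it compares with the identity. Their main theorems state that exactly seven 18-tuples of types occur, and exactly five occur for limited measures. They posed, as a very difficult problem, the description of the 18-tuples of functions for all t-pairs and for all limited t-pairs.

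Later work studied individual functions. Let $g(n)$ be the supremum of $\psi^d(T)$ over the tables with $\psi^a(T)\le n$. For a subclass of limited measures, [9] gives a criterion for $g$ to be finite and, for binary tables, a criterion for it to be polynomially bounded. It also realizes any nondecreasing function $\varphi$ with $\varphi(0)=0$ and $\varphi(n)\ge n$ as $g$, up to an additive error $n$. The dependence of $\psi^d$ on $\psi^i$, including its logarithmic case, is studied in [6,10]. Related results for information systems are collected in [7].

We obtain three improvements of the classification in [8].

- For arbitrary measures, we solve the problem exactly (Theorems 1 and 2).
- For limited measures vanishing on the empty word, we solve it approximately (Theorem 3). Two functions can be prescribed freely, apart from necessary conditions and one restriction at $n=1$. They determine the other upper-bound functions with at most a cubic gap.
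- For the depth, either $g(n)=\infty$ for all $n\ge2$, or $g(n)=rn+O(1)$ with an explicitly defined integer $r$ (Theorem 4). So the freedom found in [9] disappears for the depth: even the growth $3n/2$ or $n\log n$ is impossible. The term $O(1)$ can oscillate (Theorem 5).

Several ingredients are borrowed. Lemma 1 refines the argument of [8, Lemma 6], and the upper bound in (2) uses the method of [8, Lemma 7]. Annihilating conditions and the labeling of rows by members of a cover are used in [9]. Our rank is a finite variant of Shelah's local ranks, and the extraction of regular trees and ladders follows ideas from stability theory [3,12]. The algorithm in Proposition 7 adapts Littlestone's strategy [4], combined with short refutations of a hypothesis as in [1,2]. The new point there is a rank for which the upper and lower bounds have the same leading coefficient.

Section 2 contains definitions and Sect. 3 the main results. Sections 4 and 5 treat arbitrary measures, Sect. 6 limited measures, and Sects. 7 and 8 the depth. The theorems are proved in Sect. 9, and Sect. 10 concludes.

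## 2 Basic Definitions

### 2.1 Decision Tables and Closed Classes

Let $\mathbb N=\{0,1,\ldots\}$ and $E_k=\{0,\ldots,k-1\}$, $k\ge2$. A *decision table* has one or more columns, labeled with attributes, and pairwise different rows with entries from $E_k$. Columns with the same label coincide. Each row carries a nonempty finite set of decisions from $\mathbb N$. We write $f(x)$ for the entry of a row $x$ in a column labeled $f$. A table is *degenerate* if it has no rows or some decision is common to all its rows.

A *closed class* is a nonempty set of tables, with a common $k$, preserved by four operations: removal of columns (equal rows are merged), changing of decisions, permutation of columns, and duplication of columns. The least closed class containing $T$ is denoted by $[T]$.

A *condition* is a word $\alpha=(f_1,\delta_1)\cdots(f_l,\delta_l)$, possibly empty. A row $x$ *satisfies* it if $f_j(x)=\delta_j$ for all $j$. These rows form the subtable $T\alpha$. The condition *isolates* $x$ if $x$ is the only such row.

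For a nonempty word $w$ of attributes of $T$, let $T|w$ be the table whose column labels spell $w$ and whose rows are the projections of the rows of $T$, with pairwise different one-element decision sets. Then $T|w\in[T]$.

### 2.2 Decision Trees and Complexity Measures

We describe the decision trees of [8] by their complete paths. A *rule* for $T$ is an expression $\alpha\to t$, where $\alpha$ uses attributes of $T$ and $t$ is a decision of every row satisfying $\alpha$. A *nondeterministic decision tree* for $T$ is a nonempty finite set of rules such that every row satisfies the condition of some rule. It is *deterministic* if the rules are the complete paths of an ordinary query tree, in which the edges leaving a node carry different values.

A *complexity measure* is any map $\psi$ from words of attributes, including the empty word $\lambda$, to $\mathbb N$. It is *limited* if $\psi(w_1w_2)\le\psi(w_1)+\psi(w_2)$, deleting letters never increases $\psi$, and $\psi(w)\ge|w|$. The *depth* is $h(w)=|w|$.

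The complexity of a condition is that of its word of attributes. The complexity of a tree is the maximum over its rules. The value $\psi^i(T)$ is the complexity of the word of column labels, and $\psi^d(T)$, $\psi^a(T)$ are the minimum complexities of deterministic and nondeterministic trees. Clearly, $\psi^a(T)\le\psi^d(T)\le\psi^i(T)$.

We use two constructions.

- Let $W$ be a finite set of conditions of length at most $n$ that *covers* $T$, that is, every row satisfies one of them. Label each row with the indices of the conditions it satisfies. The resulting table $T^W\in[T]$ has $h^a(T^W)\le n$.
- The *chain* $K_l$ has $l$ different attributes and the rows $1^j0^{l-j}$, $0\le j\le l$, with pairwise different one-element decision sets. In a table from $[K_l]$, each row is isolated by a condition of length at most two. If the table has $l'$ different attributes, binary search gives $h^d\le\lceil\log_2(l'+1)\rceil$. For $K_l$ itself, equality holds.

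### 2.3 Profiles of T-Pairs

A *t-pair* $(\mathcal C,\psi)$ consists of a closed class and a complexity measure. It is *limited* if $\psi$ is limited. Its *spectrum* is the set of triples $(\psi^i(T),\psi^d(T),\psi^a(T))$, $T\in\mathcal C$.

For a nonempty set $S\subseteq\mathbb N^3$ with coordinates indexed by $i,d,a$, put
$$U^{bc}(n)=\sup\{s_b:\ s\in S,\ s_c\le n\},\qquad b,c\in\{i,d,a\},$$
where $\sup\varnothing=-\infty$. These nine functions form the *profile* of $S$. The profile of a t-pair is that of its spectrum.

The profile determines the 18 functions of [8]. The upper-bound function $\mathcal U^{bc}$ is $U^{bc}$ restricted to the points where it is finite. The lower-bound functions are
$$\mathcal L^{cb}(n)=\min\{\psi^c(T):T\in\mathcal C,\ \psi^b(T)\ge n\}=\min\{m:U^{bc}(m)\ge n\}.$$
It therefore suffices to describe profiles. We write $g=U^{da}$ and, for $B\subseteq\mathbb N$, $\lfloor n\rfloor_B=\sup\{b\in B:b\le n\}$.

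### 2.4 Rank of a Closed Class

Let $m\ge2$ and let $Y$ be a subtable. An *$m$-comb* in $Y$ is a sequence $(f_l,\sigma_l,\tau_l)$, $1\le l\le m$, of attributes and values with $\sigma_l\ne\tau_l$. Its *teeth* are the pairwise disjoint subtables
$$Y(f_1,\tau_1)\cdots(f_{l-1},\tau_{l-1})(f_l,\sigma_l),\qquad 1\le l\le m.$$

Define $R_m(Y)$ recursively. It equals $-1$ if $Y$ is empty and is nonnegative otherwise. For $j\ge0$, we have $R_m(Y)\ge j+1$ if and only if $Y$ has an $m$-comb all of whose teeth have $R_m\ge j$. Passing to a subtable does not increase $R_m$.

The *rank* $r(\mathcal C)$ is the least $r\in\mathbb N$ such that, for some $m$, all $T\in\mathcal C$ have $R_m(T)\le r$. If there is no such $r$, the rank is infinite.

A condition $\alpha$ is *annihilating* for $T$ if $T\alpha$ is empty. It is *irreducible* if deleting any letter destroys this property. Let $G(\mathcal C)\in\mathbb N\cup\{\infty\}$ be the least bound on the lengths of irreducible annihilating conditions for tables from $\mathcal C$.

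## 3 Main Results

Let $z\in\mathbb N$. A set $S$ of triples $(i,d,a)\in\mathbb N^3$ with $i\ge d\ge a$ is *$z$-admissible* if the following hold.

- **(A1)** $S$ contains a triple of the form $(i_0,z,z)$.
- **(A2)** If $(i,d,a)\in S$, then $(i,m,m)\in S$ for some $m\le\min\{a,z\}$.
- **(A3)** If $(i,d,a)\in S$ and $(d,a)\ne(z,z)$, then $S$ contains $(a,a,a)$ and a triple with first coordinate $d$.

**Theorem 1.** *The profiles of t-pairs are exactly the profiles of $z$-admissible sets, $z\in\mathbb N$. Each of them is realized with $k=2$.*

When $\psi(\lambda)=0$, the answer can be written explicitly. *Admissible data* consist of nonempty sets $I,D,A\subseteq\mathbb N$ and nondecreasing maps $p:I\to D$ and $q:A\to D\cup\{\sup D\}$ such that:

- **(D1)** $0\in A\subseteq D\subseteq I\cup\{0\}$.
- **(D2)** $\lfloor i\rfloor_A\le p(i)\le i$ for all $i\in I$, and $\sup p=\sup D$.
- **(D3)** $q(\lfloor d\rfloor_A)\ge d$ for all $d\in D$, and $q(0)=0$ if $0\notin I$.

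**Theorem 2.** *Nine functions form the profile of a t-pair with $\psi(\lambda)=0$ if and only if they are given by the following table for some admissible data. The first column is understood to be $-\infty$ for $n<\min I$.*

| $U^{bc}(n)$ | $c=i$ | $c=d$ | $c=a$ |
|---|---|---|---|
| $b=i$ | $\lfloor n\rfloor_I$ | $\sup I$ | $\sup I$ |
| $b=d$ | $p(\lfloor n\rfloor_I)$ | $\lfloor n\rfloor_D$ | $q(\lfloor n\rfloor_A)$ |
| $b=a$ | $\lfloor n\rfloor_A$ | $\lfloor n\rfloor_A$ | $\lfloor n\rfloor_A$ |

Here $I,D,A$ are the sets of values of $\psi^i,\psi^d,\psi^a$ on the class. We write $a_n=\lfloor n\rfloor_A$.

**Theorem 3.** *(a) For a limited t-pair with $\psi(\lambda)=0$, we have $U^{ii}(n)=n-O(1)$, $U^{id}=U^{ia}\equiv\infty$,*
$$\tfrac12\min\{n,g(n)\}\le U^{dd}(n)\le\min\{n,g(n)\},\tag{1}$$
*and, for $n\ge\min I$,*
$$\max\{a_n,\min\{g(n),\tfrac12\log_kn\}\}\le U^{di}(n)\le\min\{g(n),2a_n^2\log_2(kn+1)\}.\tag{2}$$

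*(b) Let $0\in A\subseteq\mathbb N$, and let $q:A\to\mathbb N\cup\{\infty\}$ be nondecreasing with $q(a)\ge a$, where equality holds for $a\le1$. Then some limited t-pair with $\psi(\lambda)=0$ has $U^{aa}(n)=\lfloor n\rfloor_A$ and $g(n)=q(\lfloor n\rfloor_A)$ for all $n$.*

The right side of (2) is at most the cube of the left side times a constant depending on $k$. All hypotheses in (b) are necessary except $q(1)=1$.

*Remark.* Replacing the value $\psi(\lambda)$ by $0$ keeps a limited measure limited. It affects only the values $\psi^d,\psi^a$ of degenerate tables, which are at most $\psi(\lambda)$. Hence it changes no type in the sense of [8], and the seven types $T_1,\ldots,T_7$ of [8] can be read from Theorem 2:

- $T_1$: $I$ is finite.
- $T_2$: $I$ is infinite and $D$ is finite.
- $T_3,T_4$: $D$ is infinite and $A$ is finite; they differ in the behavior of $p$.
- $T_5,T_6,T_7$: $A$ is infinite; they differ in the behavior of $q$.

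Theorem 3(a) excludes $T_1$ and $T_4$ for limited t-pairs.

**Theorem 4.** *Let $\mathcal C$ be a closed class, $\psi=h$, and $r=r(\mathcal C)$.*

*(a) If $r=\infty$ or $G(\mathcal C)=\infty$, then $g(n)=\infty$ for all $n\ge2$.*

*(b) Otherwise, there is a constant $c_0$ such that*
$$rn-r^2\le g(n)\le rn+c_0\qquad\text{for all }n\in\mathbb N.$$

*Case (b) occurs for every $r\in\mathbb N$, already with $k=2$.*

In case (b) with $r\ge1$, it follows that $\mathcal L^{ad}(n)=n/r+O(1)$. For the depth, the type $T_5$ requires $r=1$, while $T_6$ splits into infinitely many growth rates. The other eight functions of the profile are as follows.

**Corollary 1.** *Let $\psi=h$, $a^*=\sup A$, $d^*=\sup D$, and $n\ge1$. Then*
$$U^{ii}(n)=n,\qquad U^{id}(n)=U^{ia}(n)=\infty,\qquad U^{dd}(n)=\min\{n,d^*\},$$
$$U^{ai}(n)=U^{ad}(n)=U^{aa}(n)=\min\{n,a^*\}.$$
*The function $U^{di}(n)$ is eventually $d^*$ if $d^*<\infty$, is $\Theta(\log n)$ if $a^*<d^*=\infty$, and equals $n$ if $a^*=\infty$.*

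**Theorem 5.** *For $\psi=h$ and $k=6$, there is a closed class with $g(n)=2n+O(1)$ for which $g(n)-2n$ is not eventually constant.*

## 4 Possible Profiles of T-Pairs

**Proposition 1.** *The spectrum of a t-pair is $z$-admissible for some $z\le\psi(\lambda)$.*

**Proposition 2.** *The profile of a $0$-admissible set $S$ is given by the table of Theorem 2 for admissible data. The sets $I,D,A$ are the projections of $S$, and $p,q$ are the restrictions of $U^{di},U^{da}$ to $I,A$.*

**Lemma 1.** *If $T$ is nondegenerate and $\psi^a(T)=a$, then some table from $[T]$ has the triple $(a,a,a)$.*

*Proof.* Fix an optimal nondeterministic tree for $T$. The word of attributes $w$ of each of its rules is nonempty, and $\psi^i(T|w)\le a$. It suffices to show that $\psi^a(T|w)\ge a$ for one of these words.

Assume the contrary. For a row $x$, choose a rule $\alpha\to t$ satisfied by $x$, with word of attributes $w$. Since $\psi^a(T|w)<a$, a condition $\beta$ of complexity less than $a$ isolates the projection of $x$ in $T|w$. Every row of $T$ satisfying $\beta$ has this projection, and hence satisfies $\alpha$. So $\beta\to t$ is a rule for $T$ satisfied by $x$. These rules, over all $x$, form a tree of complexity less than $a$, a contradiction. ∎

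*Proof of Proposition 1.* Let $\mu(T)$ be the minimum of $\psi$ over all words of attributes of $T$, including $\lambda$. Always $\psi^a(T)\ge\mu(T)$. If $T$ is degenerate, querying a minimizing word shows that $\psi^d(T)=\psi^a(T)=\mu(T)$.

Put $z=\max_{T\in\mathcal C}\mu(T)\le\psi(\lambda)$. Changing all decision sets of $T$ to $\{0\}$ gives the triple $(\psi^i(T),\mu(T),\mu(T))$. This proves (A1) and (A2).

For (A3), let $T$ have the triple $(i,d,a)$ with $(d,a)\ne(z,z)$. If $T$ is nondegenerate, Lemma 1 gives $(a,a,a)$. Also $d=\psi(w)=\psi^i(T|w)$ for the word $w\ne\lambda$ of some path of an optimal deterministic tree.

If $T$ is degenerate, then $d=a=\mu(T)<z\le\psi(\lambda)$. Thus $a=\psi(w)$ for a nonempty word $w$ of attributes of $T$. Since $\psi^a(T|w)\ge\mu(T)=a$, the table $T|w$ has the triple $(a,a,a)$. ∎

*Proof of Proposition 2.* The diagonal entries hold by definition. By (A2), $(i,0,0)\in S$ for all $i\in I$, which gives $U^{id}=U^{ia}\equiv\sup I$. By (A3), $(a,a,a)\in S$ for all $a\in A\setminus\{0\}$, and $D\setminus\{0\}\subseteq I$. These facts give (D1). Since the last coordinate of a triple is its least one, they also give the last row of the table.

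The values $U^{di}(n)$ and $U^{da}(n)$ depend only on $\lfloor n\rfloor_I$ and $\lfloor n\rfloor_A$, respectively. Condition (D2) follows from $U^{ai}(i)\le U^{di}(i)\le i$ and the definition of $U^{di}$. Each triple $(i,d,a)\in S$ has $a\le\lfloor d\rfloor_A$, so $q(\lfloor d\rfloor_A)\ge d$. Finally, if $q(0)>0$, then $S$ contains some $(i,d,0)$ with $d>0$, and $(0,0,0)\in S$ by (A3). This proves (D3). ∎

## 5 Realizable Profiles of T-Pairs

**Proposition 3.** *The profile of a $z$-admissible set $S$ is the profile of a t-pair with $k=2$ and $\psi(\lambda)=z$.*

**Proposition 4.** *All admissible data arise from $0$-admissible sets as in Proposition 2.*

*Proof of Proposition 3.* For each $s=(i,d,a)\in S$, we choose a table on its own set of attributes. The class is the union of the closures of these tables. Put $\psi(\lambda)=z$. The values of $\psi$ on words mixing attributes of different tables are irrelevant.

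If $d=a=z$, take a table with one row and one column, and put $\psi(w)=i$ for nonempty words $w$ in its attribute. All tables in its closure have the triple $s$.

Otherwise take $K_4$, and for words in its attributes put
$$\psi(w)=\begin{cases}a,&|w|\in\{1,2\},\\ d,&|w|=3,\\ i,&|w|\ge4.\end{cases}$$
A degenerate table from $[K_4]$ has $\psi^d=\psi^a=\min\{a,z\}$. A nondegenerate one has $\psi^a=a$, and it has $\psi^d=a$ if $h^d\le2$. In the remaining case $h^d=3$, all four attributes are present, and the triple is $s$. This case occurs for $K_4$ itself.

So the spectrum contains $S$, and each additional triple has the form
$$e=(x,m,m),\qquad x\in\{a,d,i\},\quad m\in\{a,\min\{a,z\}\},$$
for some $(i,d,a)\in S$ with $(d,a)\ne(z,z)$. Such a triple does not change $U^{bc}$ if some $s'\in S$ has $s'_b\ge e_b$ and $s'_c\le e_c$. There are four cases.

- Both $b$ and $c$ are the first coordinate. By (A3), some $s'\in S$ has first coordinate $x$.
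- Only $b$ is the first coordinate. Take the triple supplied by (A2) for $(i,d,a)$.
- Only $c$ is the first coordinate. Take $(a,a,a)$.
- Neither is the first coordinate. Take $(a,a,a)$ if $m=a$, and $(i_0,z,z)$ if $m=z$. ∎

*Proof of Proposition 4.* Put
$$S=\{(i,d,a)\in I\times D\times A:\ a\le d\le\min\{p(i),q(a)\}\}.$$
By (D2) and (D3), its triples satisfy $i\ge d\ge a$, and it contains $(i,0,0)$ for $i\in I$ and $(a,a,a)$ for $a\in A\cap I$. If $(i,d,a)\in S$ and $d>0$, then $d\in I$. Also $a\in I$, since either $a>0$ or $q(0)\ge d>0$. Hence $S$ is $0$-admissible.

For each $d\in D$, some $i\in I$ has $p(i)\ge d$, and $a=\lfloor d\rfloor_A$ satisfies $a\le d\le q(a)$. Therefore the projections of $S$ are $I,D,A$. For the same reason, each pair $(i,p(i))$ extends to a triple from $S$, and so does each pair $(d,a)\in D\times A$ with $a\le d\le q(a)$. Since $p$ and $q$ are nondecreasing, $U^{di}(i)=p(i)$ and $U^{da}(a)=q(a)$. ∎

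## 6 Profiles of Limited T-Pairs

**Proposition 5.** *Every limited t-pair with $\psi(\lambda)=0$ satisfies (1) and (2).*

**Proposition 6.** *Every pair $(A,q)$ as in Theorem 3(b) is realized by a limited t-pair with $\psi(\lambda)=0$.*

**Lemma 2.** *Let $(\mathcal C,\psi)$ be limited, and let $T\in\mathcal C$ be nondegenerate with $\psi^a(T)\le n$. From the word of column labels, delete repetitions, attributes constant on $T$, and attributes with $\psi(f)>n$. The remaining word $w$ is nonempty, and its letters satisfy $\psi(f)\le a_n$. If the projection of a row to a nonempty word $v$ determines its projection to $w$, then $\psi^d(T)\le\psi^d(T|v)$.*

*Proof.* An optimal nondeterministic tree uses no attribute with $\psi(f)>n$. So rows with the same projection to $w$ satisfy the same rules and have a common decision. This gives $w\ne\lambda$ and the last assertion. For a letter $f$ of $w$, the table $T|f$ is nondegenerate, so $\psi(f)=\psi^a(T|f)\in A$. ∎

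*Proof of Proposition 5.* We use the description in Proposition 2.

*Inequality (1).* The upper bound is clear. If $g(n)\le n$, the lower bound follows from $g(n)\in D$. Otherwise choose $T$ with $\psi^a(T)\le n<\psi^d(T)$, and take $w=f_1\cdots f_l$ from Lemma 2. Put $d_0=0$ and $d_j=\psi^d(T|f_1\cdots f_j)$.

Then $d_l>n$. Also $d_j\le d_{j-1}+a_n$, because one can query $f_j$ last. So some $d_j$ lies in $(n-a_n,n]$. Since also $a_n\in D$, we obtain $U^{dd}(n)\ge\max\{a_n,n-a_n\}\ge n/2$.

*Lower bound in (2).* If $a_n=0$, then $g(n)=g(0)=0$ and all terms of (2) vanish. Let $a_n\ge1$ and $t=\lfloor n/a_n\rfloor$. Take any nondegenerate $T$ with $\psi^a(T)\le n$, and its word $w$.

Select letters of $w$ one at a time, each increasing the number of projected rows. Stop after $t$ letters or when no such letter exists. The selected word $v$ has $\psi(v)\le n$. In the first case, $T|v$ has at least $t+1$ rows, so $\psi^d(T|v)\ge\log_k(n/a_n)$. In the second case, $\psi^d(T|v)\ge\psi^d(T)$ by Lemma 2. Hence
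$$U^{di}(n)\ge\min\{g(n),\log_k(n/a_n)\}.$$
It remains to use $U^{di}(n)\ge a_n$ and $\max\{a_n,\log_k(n/a_n)\}\ge\frac12\log_kn$.

*Upper bound in (2).* Clearly, $U^{di}(n)\le g(n)$. Let $T$ be nondegenerate with $\psi^i(T)\le n$, and take its word $w$. Every nonempty prefix $v$ of $w$ has $\psi(v)\le n$. So each row of $T|v$ is isolated by a condition whose complexity, and hence length, is at most $a_n$. In particular, $T|w$ has at most $(kn+1)^{a_n}$ rows.

For every tuple $y\in E_k^{|w|}$, some condition of complexity at most $2a_n$ is satisfied by $y$ and by at most one row of $T|w$. This is clear if $y$ is a row. Otherwise take the longest prefix $v$ on which $y$ agrees with a row, isolate this projection in $T|v$, and append the next attribute with its value in $y$. If $v=\lambda$, this last letter alone suffices.

While at least two rows are consistent with the answers, let $y$ consist of their most frequent values in each column, and query the attributes of its condition. Each such round at least halves the number of consistent rows. Thus $\psi^d(T)\le\psi^d(T|w)\le2a_n^2\log_2(kn+1)$. ∎

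*Proof of Proposition 6.* For all integers $a,d$ with $a\in A\setminus\{0\}$ and $a\le d\le q(a)$, take a copy of $K_{2^d-1}$ on its own block of attributes. On words in this block put
$$\psi(w)=\max\{|w|,\min\{d,a\lceil|w|/2\rceil\}\}.$$
Add a one-row table on a further block, with $\psi(w)=|w|$. On a mixed word, let $\psi$ be the sum of its values on the subwords from the individual blocks. This measure is limited. Let the class be the union of the closures of the chosen tables.

If $a\ge2$, then $\psi$ equals $a$ on words of length one or two in the block, and equals $d$ on words of length $d$. So every nondegenerate table in the closure has $\psi^a=a$ and $\psi^d\le d$, with equality for the chain itself. The same holds for $a=1$, since then $d=1$ and the chain has one attribute. Degenerate tables have $\psi^a=\psi^d=0$. The assertion follows. ∎

## 7 Bounds on the Depth

In this section and the next, $\psi=h$.

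**Proposition 7.** *Let $R_m(T)\le r$ and $h^a(T)\le n$, and let all irreducible annihilating conditions for $T$ have length at most $G$. Then*
$$h^d(T)\le r\max\{n,G\}+(r+1)(m-1).$$

**Proposition 8.** *If $g(2)<\infty$, then $G(\mathcal C)$ and $r=r(\mathcal C)$ are finite, and $g(n)\ge r(n-r)$ for all $n$.*

### 7.1 Upper Bound

*Proof of Proposition 7.* We prove the following by induction on $j$. If the row is known to lie in a subtable $Y$ with $R_m(Y)=j$, then $j\max\{n,G\}+(j+1)(m-1)$ further queries suffice to find a decision.

Let $Z$ be the current subtable, initially $Y$. While some attribute $f$ has two values $\delta$ with $R_m(Z(f,\delta))=j$, query it and update $Z$.

At most $m-1$ queries are made in this way. Indeed, suppose $f_1,\ldots,f_m$ are queried with answers $\tau_1,\ldots,\tau_m$. At step $l$, one of the two values, say $\sigma_l$, differs from $\tau_l$. We obtain an $m$-comb in $Y$ whose teeth have $R_m=j$, contrary to $R_m(Y)=j$.

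Afterwards, each attribute $f$ has at most one value $y_f$ with $R_m(Z(f,y_f))=j$. If it has none, choose $y_f$ arbitrarily. If $j=0$, all attributes are constant on $Z$, so the row is known.

Let $j\ge1$ and $y=(y_f)$. If $y$ is a row of $T$, query the attributes of a rule of length at most $n$ satisfied by $y$. Otherwise query the attributes of an irreducible annihilating condition satisfied by $y$.

If all answers agree with $y$, we are in the first case, and the rule gives a decision. If some answer $\delta$ differs from $y_f$, the row lies in $Z(f,\delta)$, where $R_m<j$, and the inductive hypothesis applies. ∎

### 7.2 Lower Bound

We use Ramsey's theorem [11]: for fixed $p$, $L$ and a fixed finite number of colors, every coloring of the $p$-subsets of a sufficiently large set is constant on the $p$-subsets of some $L$-element set.

An *$L$-ladder* in a table consists of attributes $f_1,\ldots,f_L$, rows $x_0,\ldots,x_L$ and values $\sigma\ne\tau$ such that $f_l(x_j)=\sigma$ for $l\le j$ and $f_l(x_j)=\tau$ for $l>j$.

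For sequences $u,v$, write $u\preceq v$ if $u$ is a prefix of $v$, and let $u\wedge v$ be their longest common prefix. An *$(m,j)$-pattern* in a table consists of rows $x_v$ and attributes $f_u$, indexed by the sequences over $\{1,\ldots,m\}$ of length at most $j$, with $u$ nonempty. For some function $\theta$, they must satisfy
$$f_u(x_v)=\theta(|u|,|u\wedge v|),\qquad\theta(t,t)\ne\theta(t,t-1)\quad(1\le t\le j).\tag{3}$$
We say that a class contains a ladder or a pattern if one of its tables does.

**Lemma 3.** *If $\mathcal C$ contains an $L$-ladder, then $g(2)\ge\log_k(L+1)$. If a table from $\mathcal C$ has an irreducible annihilating condition of length $L\ge3$, then $g(1)\ge L-1$.*

*Proof.* For a ladder in $T$, let $W$ consist of $(f_L,\sigma)$ and the conditions $(f_1,\delta)$ and $(f_l,\sigma)(f_{l+1},\delta)$, where $\delta\ne\sigma$ and $1\le l<L$. This set covers $T$. Each $x_j$ satisfies exactly one of its conditions, and these are different for different $j$. So a deterministic tree for $T^W$ has at least $L+1$ leaves.

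Now let $(f_1,\delta_1)\cdots(f_L,\delta_L)$ be irreducible and annihilating, and remove all other columns. For each $l$, some row $x_l$ violates only the $l$th letter. Since $L\ge3$, the attributes are different. The conditions $(f_l,\delta)$ with $\delta\ne\delta_l$ form a cover $W$, and the rows $x_l$ have disjoint decision sets in $T^W$. Answer each query $f_l$ by $\delta_l$. After fewer than $L-1$ queries, two of these rows remain consistent. ∎

**Lemma 4.** *Let $\mathcal C$ contain no $L$-ladder, and let $r(\mathcal C)\ge j\ge1$. Then $\mathcal C$ contains an $(m,j)$-pattern for every $m$.*

*Proof.* We may assume $m\ge2L$. Take a large $M$ and a table with $R_M\ge j$. Unfolding the definition of $R_M$ gives attributes $f'_u$ and rows $y_v$, indexed by sequences over $\{1,\ldots,M\}$ with $1\le|u|\le j$ and $|v|=j$. For a sequence $u$ of length less than $j$ and numbers $l<l'$, they satisfy
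$$f'_{ul}(y_v)\ne f'_{ul}(y_{v'})\qquad\text{whenever }ul\preceq v\text{ and }ul'\preceq v'.\tag{4}$$

Write $u_{\le t}$ for the prefix of $u$ of length $t$. Color each pair $(u,v)$ of sequences of length $j$ by
$$\bigl(f'_{u_{\le1}}(y_v),\ldots,f'_{u_{\le j}}(y_v)\bigr)\in E_k^j.$$
The *order type* of $(u,v)$ records all equalities and inequalities among its $2j$ entries. Apply Ramsey's theorem once for each order type. For large $M$, we obtain a set $H$ of $j(m+1)^j$ numbers such that the color of a pair with entries in $H$ depends only on its order type.

Split $H$ into equal consecutive blocks $H_1<\cdots<H_j$. Choose injections $e_s:\{0,\ldots,m\}^s\to H_s$ that are increasing for the lexicographic order. For a sequence $u$ over $\{0,\ldots,m\}$ of length $t\le j$, put
$$e(u)=(e_1(u_{\le1}),\ldots,e_t(u_{\le t})).$$
If $|u|=|v|=j$, the order type of $(e(u),e(v))$ depends only on $|u\wedge v|$ and on which sequence is lexicographically first.

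Now let $|u|=t$, $|v|=j$ and $s=|u\wedge v|$. Extend $u$ to length $j$, choosing the extension $v$ when $u\preceq v$. We see that there are functions $\theta,\theta^-,\theta^+$ with
$$f'_{e(u)}(y_{e(v)})=\begin{cases}\theta(t,t),&s=t,\\ \theta^-(t,s),&s<t,\ u_{s+1}<v_{s+1},\\ \theta^+(t,s),&s<t,\ u_{s+1}>v_{s+1}.\end{cases}$$

Suppose $\theta^-(t,s)\ne\theta^+(t,s)$ for some $s<t$. Take the attributes corresponding to $u=0^s(2l-1)0^{t-s-1}$, $1\le l\le L$, and the rows corresponding to $v=0^s(2l)0^{j-s-1}$, $0\le l\le L$. They form an $L$-ladder, which is impossible. Hence $\theta^-=\theta^+$, and we denote the common value by $\theta(t,s)$. By (4), $\theta(t,t)\ne\theta(t,t-1)$.

Finally, for sequences over $\{1,\ldots,m\}$, put $f_u=f'_{e(u)}$ and $x_v=y_{e(v0\cdots0)}$, padding $v$ to length $j$. Since $u$ contains no zeros, padding does not change $|u\wedge v|$. So (3) holds. ∎

**Lemma 5.** *If $\mathcal C$ contains an $(m,j)$-pattern with $j\ge1$, then $g(m+j-1)\ge j(m-1)$.*

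*Proof.* Remove all columns except the $f_u$, and call the result $T$. Different indices give different attributes. Indeed, if $u\not\preceq u'$, then $f_u$ distinguishes $x_u$ from the row of the parent of $u$, while $f_{u'}$ does not.

Let $\pi_v$ be the condition formed by the letters $(f_u,\theta(|u|,|u|))$ for all nonempty $u\preceq v$. For each $v$, with $t=|v|$, include the following conditions in $W$.

- If $t=j$, include $\alpha_v=\pi_v$.
- If $t<j$, include $\alpha_v=\pi_v(f_{v1},\theta(t+1,t))\cdots(f_{vm},\theta(t+1,t))$. Also include all conditions $\pi_v(f_{vl},\delta)$ with $\delta\notin\{\theta(t+1,t),\theta(t+1,t+1)\}$.

All lengths are at most $m+j-1$. For any row, a longest $v$ such that the row satisfies $\pi_v$ yields a condition from $W$ that it satisfies. So $W$ covers $T$.

By (3), $x_{v'}$ satisfies $\pi_v$ exactly when $v\preceq v'$. It follows that the only condition from $W$ satisfied by $x_{v'}$ is $\alpha_{v'}$. Thus a deterministic tree for $T^W$ must distinguish all rows of the pattern.

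An adversary answers in $j$ stages of $m-1$ queries each. At the start of a stage, it holds a sequence $v$ such that all answers so far agree with $x_v$ and no child of $v$ is a prefix of a queried index. Initially $v$ is empty.

During the stage it answers according to $x_v$. Throughout the stage, and at its end, some child $v'$ of $v$ is a prefix of no queried index. For each queried $f_u$ we then have $u\wedge v'=u\wedge v$. So both $x_v$ and $x_{v'}$ agree with all answers, and the tree cannot stop. At the end of the stage, the adversary replaces $v$ by $v'$. Hence $h^d(T^W)\ge j(m-1)$. ∎

**Lemma 6.** *If $\mathcal C$ contains $(2,j)$-patterns for all $j$, then it contains $L$-ladders for all $L$.*

*Proof.* Take a $(2,j)$-pattern with $j$ large. Color each pair $1\le s<t\le j$ by $(\theta(t,s),\theta(t,t),\theta(t,t-1))$. Ramsey's theorem gives $t_0<\cdots<t_L$ all of whose pairs have one color $(\tau,\sigma_1,\sigma_2)$. Since $\sigma_1\ne\sigma_2$, there is $b\in\{1,2\}$ with $\sigma_b\ne\tau$.

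Put $u_l=1^{t_l-1}b$ for $1\le l\le L$, and $v_p=1^{t_p}$ for $0\le p\le L$. By (3), $f_{u_l}(x_{v_p})$ equals $\sigma_b$ for $l\le p$ and equals $\tau$ for $l>p$. This is an $L$-ladder. ∎

*Proof of Proposition 8.* By Lemma 3, $G(\mathcal C)<\infty$ and the lengths of ladders are bounded. If $r=\infty$, Lemmas 4 and 6 give arbitrarily long ladders, a contradiction. If $1\le r\le n$, apply Lemmas 4 and 5 with $j=r$ and $m=n-r+1$. In the other cases the inequality is trivial. ∎

## 8 The Additive Term

Let $N\ge9$ be divisible by $3$. We define a table $Q_N$ over $E_6$ whose attributes, called *vertices*, are the elements of $\mathbb Z_N$. An *edge* is a pair $e=\{u,u+\ell\}$ with $\ell\in\{1,2\}$. It has *length* $\ell$ and *color* $u\bmod3$. The decisions of $Q_N$ are arbitrary, and its rows are the following, with unspecified entries equal to zero:

- the zero row $o$;
- for each edge $e$, the row $x_e$ with the length of $e$ at both ends of $e$;
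- for each vertex $v$ and $\kappa\in E_3$, the row $x_{v,\kappa}$ with $3+\kappa$ at $v$;
- for each edge $e$, of color $\kappa$, and each vertex $v\notin e$, the row $x_{e,v}$ obtained from $x_e$ by putting $3+\kappa$ at $v$.

The values $3,4,5$ are called *marks*. The two edges of a given length at a vertex have different colors. Therefore finding a mark and an entry $1$ or $2$ identifies the row.

**Proposition 9.** *(a) If $T\in[Q_N]$ and $h^a(T)\le n$, then $h^d(T)\le2n+1$. If also $N>10n$, then $h^d(T)\le2n$.*

*(b) For $n\ge3$, some $T\in[Q_{3n}]$ has $h^a(T)\le n$ and $h^d(T)\ge2n+1$.*

*Proof of (a).* Fix a nondeterministic tree for $T$ of depth at most $n$. We may assume that no rule is empty. Every row of $Q_N$ satisfies one of the rules. Our algorithm queries only vertices occurring in rules. It stops when it verifies a rule or identifies the row of $Q_N$.

Call a rule *null* if $o$ satisfies it. Query the vertices of a null rule until the first nonzero answer, obtained at a vertex $u$. If there is no such answer, the rule is verified.

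If the answer is a mark $3+\kappa$, query a rule satisfied by $x_{u,\kappa}$. Any discrepancy identifies the row, so $n$ further queries suffice.

If the answer is $\ell\in\{1,2\}$, the row contains one of the edges $e^\pm=\{u,u\pm\ell\}$. From now on, any mark identifies the row. Choose rules $\beta^\pm$ satisfied by $x_{e^\pm}$. Once the edge is known, querying its rule finishes the work, because any discrepancy is a mark. For the same reason, $n$ further queries suffice if some rule is satisfied by both $x_{e^+}$ and $x_{e^-}$.

Suppose there is no such rule. Then each of $\beta^\pm$ contains one of the vertices $u\pm\ell$, and querying either vertex reveals the edge. So $n+1$ further queries suffice, which proves the first bound.

If $\beta^-$ is not null, one of its letters holds automatically when the edge is $e^-$. In this case, first query a vertex $u\pm\ell$ that occurs in $\beta^+$. Then $n$ further queries suffice for both edges. The case of a non-null $\beta^+$ is symmetric. If both rules are null, then $\beta^-$ contains $u+\ell$. Moreover, a null rule avoiding $u-\ell,u,u+\ell$ would be satisfied by both rows.

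Thus $n$ further queries suffice unless
$$u+\ell\text{ occurs in a null rule, and every null rule contains one of }u-\ell,\ u,\ u+\ell.\tag{5}$$

Let $X\ne\varnothing$ be the set of vertices occurring in null rules. Suppose some $u\in X$ violates (5) for both values of $\ell$. Start with a null rule containing $u$, and query $u$ last. The depth is then at most $\max\{(n-1)+(n+1),\,n+n\}=2n$.

Otherwise each $u\in X$ has $u+1\in X$ or $u+2\in X$, so $|X|\ge N/2$. Each $u\in X$ is also within distance two of a vertex of a fixed null rule, so $|X|\le5n$. Hence $N\le10n$. ∎

*Proof of (b).* Let $V_0,V_1,V_2$ be the residue classes of vertices modulo $3$, each of size $n$. Let $W$ contain the three conditions "all vertices of $V_j$ are zero". A row satisfying none of them has three nonzero entries, which isolate it. Add these conditions of length three to $W$, and fix a deterministic tree for $T=Q_{3n}^W$.

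The path of $o$ queries an entire class $V_j$, since it must separate $o$ from all rows $x_{v,0}$ with $v$ in the class named by its decision. Likewise, the only decision of $x_e$ names the class that $e$ misses. The path of $x_e$ queries that entire class, because of the rows $x_{e,v}$.

Let $u_1,u_2,\ldots$ be the different vertices on the path of $o$, in order of first query. Let $t$ be least such that $\{u_1,\ldots,u_t\}$ contains a class $V$.

Suppose $t=n$, and put $u=u_t$. The rows of the edges $\{u,u+1\}$ and $\{u-1,u\}$ follow the path of $o$ up to the query $u$. They have different decisions, so their common path reaches a query $u'\in\{u-1,u+1\}$. The path of $x_{\{u,u'\}}$ queries $V$, the vertex $u'$, and the whole third class. Its length is at least $2n+1$.

Suppose $t>n$. Then another class $V'$ meets $\{u_1,\ldots,u_t\}$. The edges between $V$ and $V'$ form a single cycle of length $2n$. Let $s\le t$ be least such that
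$$X=\{u_1,\ldots,u_s\}\cap(V\cup V')$$
meets all these edges. The only vertex covers of the cycle with at most $n$ vertices are $V$ and $V'$. The equality $X=V'$ contradicts the choice of $t$. The equality $X=V$ forces $s=t$, contradicting the choice of $V'$. Hence $|X|\ge n+1$.

By the choice of $s$, some edge $e$ of the cycle contains $u_s$ and no earlier vertex. The path of $x_e$ therefore queries $X$ as well as the whole third class. Its length is at least $2n+1$. ∎

## 9 Proofs of Theorems 1–5

*Proof of Theorem 1.* Combine Propositions 1 and 3. ∎

*Proof of Theorem 2.* If $\psi(\lambda)=0$, Proposition 1 gives $z=0$, and Proposition 2 applies. The converse follows from Propositions 2–4. ∎

*Proof of Theorem 3.* For an attribute $f$ of a table from the class, duplication gives $\psi(f^j)\in I$ for all $j\ge1$. This sequence is unbounded, and its increments are at most $\psi(f)$. Hence $U^{ii}(n)=n-O(1)$ and $\sup I=\infty$. The rest follows from Theorem 2 and Propositions 5 and 6. ∎

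*Proof of Theorem 4.* Part (a) follows from Proposition 8. In part (b), Proposition 7 gives the upper bound. In particular, $g(2)<\infty$, so Proposition 8 gives the lower bound.

To realize a given $r$, take the union of the closures of the tables formed by all binary tuples of length $l$ with at most $r$ ones, $l\ge1$. For $r\ge1$, this class contains $(m,r)$-patterns for all $m$: let $x_v$ have ones exactly at the attributes $f_u$ with $u\preceq v$. So $g(n)\ge r(n-r)$ by Lemma 5.

Conversely, take the row having the ones found so far and zeros at all other attributes, and query a rule that it satisfies. Either the rule is verified or a new one is found. After $r$ ones the row is known, so $g(n)\le rn$. By parts (a) and (b), the class belongs to case (b) and has rank $r$. ∎

*Proof of Corollary 1.* We have $I=\mathbb N\setminus\{0\}$. Let $T$ have column labels $f_1,\ldots,f_l$, and let $b\in\{d,a\}$. The sequence $h^b(T|f_1\cdots f_j)$, $1\le j\le l$, starts at $0$ or $1$, increases by at most one at each step, and ends at a value at least $h^b(T)$. So $D$ and $A$ are initial segments of $\mathbb N$.

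Now apply Theorem 2 and (2). In the case $a^*<d^*=\infty$, note that $g(n)=\infty$ for $n\ge a^*$. ∎

*Proof of Theorem 5.* Take the union of the classes $[Q_N]$, $N=3\cdot10^j$, $j\ge1$, on disjoint sets of attributes. By Proposition 9, $g(n)\le2n+1$ for all $n$, with equality for $n=10^j$. By Theorem 4, $g(n)=2n+O(1)$.

If $n=2\cdot10^j$, each chosen $N$ satisfies $N\le2n$ or $N>10n$. In the first case $h^d\le N\le2n$, and in the second case Proposition 9(a) applies. So $g(n)\le2n$ for these $n$. ∎

## 10 Conclusions

For arbitrary complexity measures, the seven types of [8] have been replaced by an exact description of the 18-tuples of functions. For the depth, each function of the profile is determined for $n\ge2$ up to an additive constant, except that $U^{di}$ is determined only up to a constant factor when it is logarithmic. For general limited measures, our description is approximate, and the exact problem remains open. It would also be interesting to know whether the additive term in Theorem 4 is eventually constant when $r=1$.
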